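# Randomized Experimental Design within Five Experiments of Optimal for Every Essential Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many multi-variable experiments are needed to recover a causal graph from its essential graph. Hu, Li and Vetta showed that a randomized designer needs $O(\min[\log\log n,\log\omega])$ experiments in expectation, where $\omega$ is the size of the largest undirected clique. Their bound is tight, up to a constant factor, for some essential graphs. For others, as we show, their design uses exponentially more experiments than necessary.

We give a polynomial-time design that, on **every** essential graph, uses at most **five more experiments** in worst-case expectation than the best randomized adaptive strategy for that graph. The same additive guarantee holds at every confidence level of at least one half. The design has only two rounds, and the first round consists of two experiments.

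We also give a formula for the optimum, accurate to an additive constant, and show how to evaluate it in polynomial time. The main tool is a comparison between the unknown causal graph and an arbitrary graph in its Markov equivalence class.

## 1 Introduction

Let the causal relations among $n$ variables be described by a directed acyclic graph (DAG) $G$. Observational data determine $G$ only up to Markov equivalence. The equivalence class is represented by the *essential graph*, whose undirected edges form a chordal graph $\mathcal U$. An experiment intervenes on a set $S$ of variables and reveals the direction of each edge with exactly one end in $S$. We want to orient $\mathcal U$ with as few experiments as possible. Throughout, $\omega$ is the clique number of $\mathcal U$, and logarithms are to base two.

For deterministic designs the answer is known for each essential graph. Eberhardt, Glymour and Scheines [1] gave logarithmic bounds in terms of $n$. Hauser and Bühlmann [2] then proved that $\lceil\log\omega\rceil$ experiments are sufficient and, in the worst case, necessary.

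Eberhardt [3] cast the problem as a game in which the designer may randomize. Hu, Li and Vetta [4] showed that this helps a great deal. One uniformly random experiment reduces the clique number to $O(\log n)$ with high probability, and so $O(\min[\log\log n,\log\omega])$ experiments suffice in expectation. Their matching lower bound is for certain disjoint unions of cliques. It does not determine the value of the game on the essential graph that the designer actually faces.

Later work has mostly concerned experiments of bounded size. Shanmugam et al. [5] extended the randomized design to that setting. Squires et al. [6] and Porwal, Srivastava and Sinha [7] gave graph-dependent lower bounds for single-variable experiments. Choo, Shiragur and Bhattacharyya [8] showed that, with experiments of size at most $k$, discovering a DAG costs $O(\log n\log k)$ times as much as verifying it. Choo and Shiragur [9] studied this ratio when the number of rounds is limited. For experiments of unrestricted size, these guarantees do not improve on [4].

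### 1.1 Our Results

We solve the game of [3, 4], up to an additive constant, on every essential graph. Let $\mathrm{OPT}$ be its value. This is the infimum, over all randomized adaptive strategies, of the largest expected number of experiments on a DAG in the given equivalence class.

Our first result is a two-round, polynomial-time design whose number of experiments $N$ satisfies

$$\mathbb E[N]\le \mathrm{OPT}+5$$

for every DAG in the class. The gap falls to $4+o(1)$ as $\mathrm{OPT}$ grows. The guarantee also extends beyond expectations. Suppose that some strategy finishes within $k$ experiments with probability at least $1-\delta\ge\frac12$ on every DAG in the class. Then our design finishes within $k+5$ experiments with probability at least $1-\delta$, without knowing $k$ or $\delta$. These results are proved in Section 3.

Our second result identifies $\mathrm{OPT}$. Call a clique of $\mathcal U$ *free* in a DAG if all its vertices have the same parents outside the clique. For an integer $t\ge1$, define the *excess*

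$$\mathrm{ex}(t)=\max\sum_i\,(|Q_i|-t)^+ ,$$

where $x^+=\max(x,0)$. The maximum is over all DAGs in the class and all families $Q_1,Q_2,\dots$ of disjoint free cliques in that DAG. Put

$$\Lambda=\min\{k\in\mathbb Z_{\ge0}:\ \mathrm{ex}(2^k)\le 4^{2^k}\}.$$

We prove that

$$\Lambda-0.14\ \le\ \mathrm{OPT}\ \le\ \Lambda+5.3 .$$

Since $\mathrm{ex}(t)\le n$, and $\mathrm{ex}(t)=0$ for $t\ge\omega$, we have $\Lambda\le\min[\log\log n,\lceil\log\omega\rceil]$ for $n\ge3$. So the upper bound of [4] follows. In Section 4 we compute $\Lambda$ in polynomial time. We also exhibit graphs on which the design of [4] uses $\log\log n-O(1)$ experiments and ours uses $\log\log\log n+O(1)$.

Our design keeps the random experiment and the final colouring round of [4], and adds one deterministic experiment. This experiment is built from an arbitrary *reference* DAG in the class. However far the reference is from the truth, the experiment confines most of each large undirected clique to one of a small number of paths. The random experiment then only has to cut those paths.

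Several of our tools are known. A free clique is a path of covered edges in the sense of Chickering [10], and such edges underlie the lower bounds of [7, 8]. The forest of Section 2.4 is the classical elimination forest, which was applied to intervention design in [11]. Our cells are essentially the subproblems in the counting recursion of He, Jia and Yu [12]. A reference DAG appears as advice in [13], where the guarantee depends on the quality of the advice.

## 2 Background

We work in the model of [4]. In particular, we assume faithfulness and causal sufficiency, the essential graph is given, and experiments have exact outcomes and unrestricted size.

### 2.1 The Essential Graph

We regard $\mathcal U$ as a graph on the whole vertex set $V$. An orientation of a graph is *moral* if it is acyclic and the parents of each vertex form a clique. The DAGs in the equivalence class are obtained by keeping the directed edges of the essential graph and choosing a moral orientation of $\mathcal U$. Vertices in the same component of $\mathcal U$ have the same parents along the directed edges [14].

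We may therefore discard the directed edges without changing the game or the free cliques. From now on, $G$ is a moral orientation of $\mathcal U$, and $\mathrm{Pa}(v)$ is the set of parents of $v$ in $G$.

We use two standard properties of a chordal graph [15]. It can be coloured in polynomial time with as many colours as its clique number. Also, any clique, listed in any order, is the beginning of a topological order of some moral orientation.

### 2.2 Experimental Design

An experiment $S$ *cuts* a set of vertices if the set meets both $S$ and $V\setminus S$. Its outcome is the direction of each edge that it cuts. The adversary knows the designer's strategy, but fixes $G$ before any coins are tossed. The designer has *finished* when only one moral orientation is consistent with the outcomes.

The *experimental graph* is the mixed graph in which an edge is directed if all consistent orientations agree on it. The following is part of Theorems 10 and 18 of Hauser and Bühlmann [16].

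**Theorem 2.1.** [16] *The experimental graph has no partially directed cycle and no induced subgraph $a\to b-c$. Its undirected components are chordal, and none is cut by an experiment that has been performed.* □

**Theorem 2.2.** [2] *If the undirected part of the experimental graph has clique number $\omega'$, then one further round of $\lceil\log\omega'\rceil$ experiments suffices.*

*Proof.* Colour the undirected part with $0,\dots,\omega'-1$. For each binary digit, intervene on the vertices whose colour has that digit equal to one. Every undirected edge is cut. □

### 2.3 Free Sets

A set $Z\subseteq V$ is *free* in $G$ if $\mathrm{Pa}(v)\setminus Z$ is the same for all $v\in Z$. We call this common set the *outside parents* of $Z$.

**Lemma 2.3.**

*(a) If $Z$ is free, then replacing $G[Z]$ by any moral orientation of $\mathcal U[Z]$ gives a moral orientation of $\mathcal U$. Disjoint free sets can be reoriented independently.*

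*(b) Each undirected component of an experimental graph is free in $G$.*

*Proof.* (a) Let $P$ be the outside parents of $Z$. Then $P$ is a clique, and each of its vertices is adjacent to all of $Z$. So the new parent sets are cliques.

A new directed cycle would have to meet both $Z$ and its complement. It would leave $Z$ at some vertex $z$ and next return from some $u\in P$. But $u\to z$ is an arc of $G$, so $G$ would already have a directed cycle. Finally, parent sets outside $Z$ do not change, so free sets disjoint from $Z$ remain free.

(b) Let $a$ lie outside the component, and let $a\to b-c$ with $b,c$ inside it. By Theorem 2.1, $a$ is adjacent to $c$. This edge is directed, and $c\to a$ would give a partially directed cycle. Hence $a\to c$. The claim follows because the component is connected. □

### 2.4 The Elimination Forest and Its Cells

If $\mathrm{Pa}(v)\neq\emptyset$, let $p(v)$ be the last vertex of the clique $\mathrm{Pa}(v)$ in the order of $G$. Placing each $v$ directly below $p(v)$ gives a rooted forest, the *elimination forest* of $G$. Let $D(r)$ consist of $r$ and all vertices below it. Since $\mathrm{Pa}(v)$ is a clique,

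$$\mathrm{Pa}(v)\subseteq \mathrm{Pa}(p(v))\cup\{p(v)\}.\tag{1}$$

This has two consequences.

- $(P_1)$ If $u\in\mathrm{Pa}(v)$, then $u$ is above $v$, and $u$ is a parent of every other vertex on the forest path from $u$ to $v$.
- $(P_2)$ If $u\notin D(r)$ is adjacent to $v\in D(r)$, then $u$ is a parent of every vertex on the forest path from $r$ to $v$.

Property $(P_1)$ follows by iterating (1). For $(P_2)$, an arc $v\to u$ would put $u$ in $D(r)$. So $u\to v$, the vertex $u$ is strictly above $r$, and $(P_1)$ applies.

Now consider the subgraph of $\mathcal U$ induced by the vertices that are adjacent to every member of $\mathrm{Pa}(r)$. The *cell* $H(r)$ is the vertex set of its component containing $r$. Note that $H(r)$ is disjoint from $\mathrm{Pa}(r)$.

**Lemma 2.4.**

*(a) $H(r)\subseteq D(r)$, and $H(r)$ contains the forest path from $r$ to each of its vertices.*

*(b) $H(r)$ is free, with outside parents $\mathrm{Pa}(r)$.*

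*(c) If $v\in H(r)\setminus\{r\}$, then $H(v)\subseteq H(r)\setminus\{r\}$. Any two cells are nested or disjoint.*

*Proof.* By $(P_2)$, a path can leave $D(r)$ only through $\mathrm{Pa}(r)$. So $H(r)\subseteq D(r)$. If $v\in H(r)$, then $(P_2)$ also shows that each member of $\mathrm{Pa}(r)$ is a parent of every vertex on the forest path from $r$ to $v$. This proves (a), and shows that $\mathrm{Pa}(r)\subseteq\mathrm{Pa}(v)$.

By $(P_1)$, each parent of $v$ lies on that path or in $\mathrm{Pa}(r)$. This proves (b).

The inclusion $\mathrm{Pa}(r)\subseteq\mathrm{Pa}(v)$ gives $H(v)\subseteq H(r)$, and $r\notin D(v)$ when $v\ne r$. Finally, suppose $H(r)$ and $H(x)$ share a vertex $v$. By symmetry we may assume that $x$ lies on the forest path from $r$ to $v$. Then $x\in H(r)$ by (a), so $H(x)\subseteq H(r)$. □

## 3 A Near-Optimal Randomized Design

### 3.1 Counting Heavy Vertices

Call a vertex $r$ *$t$-heavy* in $G$ if $H(r)$ contains a clique with more than $t$ vertices. Otherwise call it *$t$-light*. Our upper bound will be in terms of heavy vertices, and our lower bound in terms of free cliques. The next lemma connects the two.

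**Lemma 3.1.** *Every moral orientation has at most $\mathrm{ex}(t)$ vertices that are $t$-heavy.*

*Proof.* For a heavy vertex $r$, let $h(r)$ be the number of heavy vertices in $H(r)$. We claim that some moral orientation of $\mathcal U[H(r)]$ has a family of disjoint free cliques with three properties:

- each clique has more than $t$ vertices;
- the sum of $|Q|-t$ over the cliques $Q$ is at least $h(r)$;
- one of the cliques, called the *initial* clique, has no outside parents in $H(r)$.

We use induction on $|H(r)|$. If $h(r)=1$, take a moral orientation that begins with a largest clique of $H(r)$.

Otherwise, let $H(x_1),\dots,H(x_q)$ be the maximal cells among those of heavy vertices in $H(r)\setminus\{r\}$. They are disjoint, and $h(r)=1+\sum_i h(x_i)$. Number them so that $x_1$ is the earliest of the $x_i$ in a topological order of $G$.

Let $Z$ be the vertex set of the forest path from $r$ to $p(x_1)$, and let $P=\mathrm{Pa}(x_1)\cap H(r)$. By $(P_1)$, the set $P$ is a nonempty clique in $Z$, and $Z$ has no outside parents in $H(r)$. Every vertex of $Z$ precedes $x_1$, whereas no vertex of any $H(x_i)$ does. Thus $Z,H(x_1),\dots,H(x_q)$ are disjoint free sets of $G[H(r)]$.

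Reorient $Z$ so that it begins with $P$. Reorient each $H(x_i)$ by induction, and take the union of the resulting families. These cliques are free in the new orientation of $H(r)$, because each $H(x_i)$ is free. The initial clique $Q$ of $H(x_1)$ has outside parents exactly $P$. Hence $P\cup Q$ is a clique with no outside parents. Replacing $Q$ by $P\cup Q$ increases the sum by $|P|\ge1$. This proves the claim.

The maximal cells of heavy vertices are disjoint, are free, and contain all heavy vertices. Applying the claim to each of them proves the lemma. □

### 3.2 Improving the Upper Bound by Exploiting a Reference Orientation

The designer chooses any moral orientation $G_0$ of $\mathcal U$. We write $\mathrm{Pa}_0$, $p_0$ and $H_0$ for its parent sets, forest and cells. Let $t$ be the least positive integer such that $G_0$ has at most $4^t$ vertices that are $t$-heavy. Let $X$ be the set of these vertices. By Lemma 3.1 and the definition of $\Lambda$,

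$$t\le2^\Lambda\qquad\text{and}\qquad |X|\le4^t.\tag{2}$$

By Lemma 2.4(c), the cell of a light vertex contains only light vertices. So the maximal cells among those of $t$-light vertices of $G_0$ partition $V\setminus X$. We call these cells *light blocks*. Each has clique number at most $t$. Each vertex of $X$ forms a block by itself.

The *level* of a vertex $v$ is the number of blocks that meet the path from the root to $v$ in the elimination forest of $G_0$. By Lemma 2.4(a), the level is constant on a light block $H_0(b)$. If $p_0(b)$ exists, this level is one more than the level of $p_0(b)$.

**The design.**

1. In the first round, perform two experiments. The set $S_1$ consists of the vertices of odd level. The set $S_2$ contains each vertex independently with probability $\frac12$.
2. In the second round, apply Theorem 2.2.

All of this takes polynomial time, including the computation of the experimental graph [16]. Let $\omega'$ be the undirected clique number after the first round. Then the design uses $N=2+\lceil\log\omega'\rceil$ experiments.

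For the analysis, fix the true orientation $G$. Define the *spine*

$$W=\{v: D(v)\cap X\neq\emptyset\}.$$

Thus $W$ consists of $X$ and all vertices above $X$ in the **true** elimination forest. The designer does not know $W$, and $W$ may be very large. However, it is a forest with at most $|X|$ leaves. Our key observation is that, off the spine, the two orientations agree on all parents outside a block.

**Lemma 3.2.** *If $v\notin W$, then $v$ lies in a light block $B=H_0(b)$, and $\mathrm{Pa}(v)\setminus B=\mathrm{Pa}_0(b)$.*

*Proof.* Let $x$ be the first vertex of $D(v)$ in a topological order of $G_0$. Each member of $\mathrm{Pa}_0(x)$ lies outside $D(v)$ and is adjacent to $x$. By $(P_2)$, it is a parent in $G$ of every vertex on the true forest path from $v$ to $x$. It follows that this path lies in $H_0(x)$, and that $\mathrm{Pa}_0(x)\subseteq\mathrm{Pa}(v)$.

The set $\mathrm{Pa}(v)$ is a clique. So each vertex of $\mathrm{Pa}(v)\setminus\mathrm{Pa}_0(x)$ is adjacent to all of $\mathrm{Pa}_0(x)$, as well as to $v$. It therefore lies in $H_0(x)$. We have shown that

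$$v\in H_0(x)\qquad\text{and}\qquad \mathrm{Pa}_0(x)\subseteq\mathrm{Pa}(v)\subseteq\mathrm{Pa}_0(x)\cup H_0(x).$$

Since $v\notin W$, we have $x\notin X$. Hence $H_0(x)$ is contained in a light block $B=H_0(b)$. Then $\mathrm{Pa}(v)\setminus B=\mathrm{Pa}_0(x)\setminus B$, and this equals $\mathrm{Pa}_0(b)$ by Lemma 2.4(b). □

**Lemma 3.3.** *Let $u=p(v)$, with $u,v\notin W$. If $u$ and $v$ lie in different blocks, then $S_1$ cuts the edge between them.*

*Proof.* Let $B=H_0(b)$ and $B'=H_0(b')$ be the blocks of $v$ and $u$, respectively. By Lemma 3.2, $u\in\mathrm{Pa}_0(b)$. So $y=p_0(b)$ exists. It suffices to show that $y\in B'$, for then the levels of $u$ and $v$ differ by one.

By Lemma 3.2 and (1),

$$y\in\mathrm{Pa}_0(b)\subseteq\mathrm{Pa}(v)\subseteq\mathrm{Pa}(u)\cup\{u\}.$$

Suppose $y\notin B'$. Applying Lemma 3.2 to $u$ gives $y\in\mathrm{Pa}(u)\setminus B'=\mathrm{Pa}_0(b')\subseteq\mathrm{Pa}_0(u)$. Thus $y$ precedes $u$ in $G_0$. This is impossible, since $u\in\mathrm{Pa}_0(b)$ and $y$ is the last vertex of $\mathrm{Pa}_0(b)$. □

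We can now bound the clique number after the first round. The bound does not involve $n$.

**Lemma 3.4.** *Let $k\ge\Lambda$ and $s\ge1$ be integers, and let $T=2^k$. For every true orientation $G$,*

$$\Pr[\omega'>T+s]\le(s+1)\,4^T\,2^{-s}.$$

*Proof.* Call a downward path in the true elimination forest *critical* if it has $s$ edges, lies in $W$, and starts at a vertex that is $T$-heavy in $G$. The family of critical paths does not depend on $S_2$.

We first show that if $\omega'>T+s$, then $S_2$ fails to cut some critical path. Let $C$ be an undirected component containing a clique $K$ with $|K|>T+s$. In a topological order of $G$, let $r$ be the first vertex of $C$ and $v$ the last vertex of $K$. By Lemma 2.3(b), $C$ is free, and its outside parents are $\mathrm{Pa}(r)$. Since $C$ is connected, $C\subseteq H(r)$. In particular, $r$ is $T$-heavy.

Let $\pi$ be the forest path from $r$ to $v$. It contains $K$, by $(P_1)$. It also lies in $C$. Indeed, if $y\ne r$ is a vertex of $\pi$ in $C$, then $p(y)$ is a parent of $y$ that is not in $\mathrm{Pa}(r)$, so $p(y)\in C$. By Theorem 2.1, neither $S_1$ nor $S_2$ cuts $\pi$.

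The vertices of $\pi$ in $W$ form an initial segment of $\pi$. By Lemmas 3.2 and 3.3, the remaining vertices lie in a single light block. So at most $t\le T$ of them belong to $K$. Hence the initial segment has at least $s+1$ vertices. Its first $s+1$ vertices form a critical path that $S_2$ does not cut.

Next we count critical paths. Let each non-leaf of the forest $W$ select one vertex of $W$ directly below it. This partitions $W$ into at most $|X|$ downward paths, which we call *strands*.

A critical path contained in a strand is determined by its first vertex. By Lemma 3.1 there are at most $\mathrm{ex}(T)\le\mathrm{ex}(2^\Lambda)\le4^T$ such paths. Any other critical path ends at one of the first $s$ vertices of a strand, and is determined by its last vertex. By (2) there are at most $s|X|\le s4^T$ such paths.

Each critical path is left uncut by $S_2$ with probability $2^{-s}$. The union bound completes the proof. □

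**Theorem 3.5.** *Let $k\ge\Lambda$ be an integer and let $T=2^k$. For every true orientation $G$,*

$$\Pr[N>k+5]\le4^{-T}\qquad\text{and}\qquad\mathbb E[N]\le k+4+\eta(T),$$

*where $\eta(T)=\min[1,(3T+1)2^{-T}]+9T\,2^{-5T}$.*

*Proof.* We have $N>k+2+j$ exactly when $\omega'>2^jT$. Apply Lemma 3.4 with $s=(2^j-1)T$. For $j=2$ the probability is at most $(3T+1)2^{-T}$. For $j\ge3$ it is at most

$$\beta_j=2^jT\,2^{-(2^j-3)T}.$$

Now $\beta_3=8T\,2^{-5T}\le4^{-T}$, which is the first claim. Also $\beta_{j+1}\le2^{-7}\beta_j$ for $j\ge3$, so $\sum_{j\ge3}\beta_j\le9T\,2^{-5T}$. The second claim follows from

$$\mathbb E[N]\le k+4+\sum_{j\ge2}\Pr[N>k+2+j].\qquad\square$$

We record that $\eta(1)<1.3$, that $\eta(2)<1.02$, and that $\eta(T)<0.82$ for $T\ge4$. Moreover, $\eta(T)\to0$ as $T\to\infty$.

### 3.3 A Matching Lower Bound for Every Essential Graph

The adversary shuffles disjoint free cliques. Against a deterministic designer, the classical argument follows the larger side of each experiment [1, 2]. Here we compute the probability that a random order does the same by chance.

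**Lemma 3.6.** *Let $k\ge0$ be an integer and let $T=2^k$. Suppose some moral orientation has $m\ge1$ disjoint free cliques with $T+1$ vertices each. Then every strategy, on some moral orientation, finishes within $k$ experiments with probability at most $(1-q_k)^m$. Here $q_k$ depends only on $k$, and satisfies $q_1=\frac23$ and*

$$q_k\ge T(T+1)\,4^{-T}.$$

*Proof.* Order each of the $m$ cliques uniformly and independently. By Lemma 2.3(a), the result is a moral orientation. By averaging, it suffices to bound the success probability of a deterministic strategy on this distribution.

We reveal extra information to the designer so as to maintain the following state. After $i\le k$ experiments, each clique is *dead* or *alive*. A live clique has a *core* of $2^{k-i}+1$ vertices. These vertices are consecutive in its order, and no experiment so far has cut them. Everything has been revealed except the internal orders of the cores. Given what has been revealed, these orders are independent and uniform. Initially each clique is alive and is its own core.

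The revealed information determines all outcomes so far, and hence the next experiment $S$. (If the strategy has stopped, take $S=\emptyset$.) Put $j=k-i\ge1$ and $a_j=2^{j-1}+1$. Each core has $2a_j-1$ vertices. So we can select, by a fixed rule, $a_j$ of them on the same side of $S$. They are consecutive with probability

$$\rho_j=a_j\Big/\binom{2a_j-1}{a_j},$$

independently for different cores. If they are consecutive, they become the new core, and we reveal the order of the clique except for the internal order of this core. Otherwise the clique dies and we reveal its whole order. The state is maintained.

Thus the cliques survive $k$ experiments independently, each with probability $q_k=\prod_{j=1}^k\rho_j$. A surviving clique has a core of two vertices, and both of their orders are consistent with the outcomes. So the strategy has finished only if no clique survives.

It remains to estimate $q_k$. We have $q_0=1$ and $q_1=\frac23$. The two middle binomial coefficients of $2^j+1$ are equal, so each is at most $2^{2^j}$. Also $\sum_{j=1}^k2^j=2T-2$, every $a_j$ is at least $2$, and $a_k=T/2+1$. For $k\ge1$ this gives

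$$q_k\ \ge\ 4^{1-T}\cdot2^{k-1}\left(\tfrac T2+1\right)\ =\ T(T+2)\,4^{-T}.\qquad\square$$

**Theorem 3.7.** *Let $0\le k<\Lambda$. Every strategy, on some moral orientation, finishes within $k$ experiments with probability at most $\exp(-2^k)$. Consequently, if $\Lambda\ge1$,*

$$\mathrm{OPT}\ \ge\ \Lambda-(\Lambda-1)\exp(-2^{\Lambda-1})\ \ge\ \Lambda-0.14.$$

*Proof.* Put $T=2^k$, so that $\mathrm{ex}(T)>4^T$. Take an orientation and a family of free cliques attaining $\mathrm{ex}(T)$. Any set of consecutive vertices in a free clique is again a free clique. So a free clique $Q$ contains

$$\left\lfloor\frac{|Q|}{T+1}\right\rfloor\ge\frac{(|Q|-T)^+}{T+1}$$

disjoint free cliques with $T+1$ vertices. Lemma 3.6 therefore applies with $m>4^T/(T+1)$, and $(1-q_k)^m\le\exp(-mq_k)\le\exp(-T)$.

Now take $k=\Lambda-1$. On the orientation just found, the strategy needs at least $\Lambda$ experiments with probability at least $1-\exp(-2^{\Lambda-1})$. It always needs at least one, since $\mathcal U$ has an edge. This gives the bound on $\mathrm{OPT}$. The subtracted term is largest at $\Lambda=2$, where it is $\exp(-2)<0.14$. □

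Theorems 3.5 and 3.7 together give our main result.

**Theorem 3.8.** *For every essential graph, the following hold.*

*(a) $\Lambda-0.14\le\mathrm{OPT}\le\Lambda+5.3$.*

*(b) On every DAG in the class, the two-round design satisfies $\mathbb E[N]\le\mathrm{OPT}+5$. As $\mathrm{OPT}\to\infty$, it satisfies $\mathbb E[N]\le\mathrm{OPT}+4+o(1)$.*

*(c) Let $0\le\delta\le\frac12$. Suppose some strategy finishes within $k$ experiments with probability at least $1-\delta$ on every DAG in the class. Then $\Pr[N\le k+5]\ge1-\delta$ on every DAG in the class.*

*Proof.* Part (a) and the asymptotic statement in (b) follow from Theorem 3.7 and Theorem 3.5 with $k=\Lambda$. If $\Lambda\ge2$, the same theorems give

$$\mathbb E[N]\le\Lambda+4.82\le\mathrm{OPT}+4.96.$$

Suppose $\Lambda\le1$. If $\omega\le2$, then $N\le3$. Otherwise some moral orientation begins with a triangle, which is a free clique. By Lemma 3.6, every strategy needs a second experiment with probability at least $\frac23$ on some DAG. So $\mathrm{OPT}\ge\frac53$. Theorem 3.5 with $k=1$ gives $\mathbb E[N]\le6.02<\mathrm{OPT}+5$. This proves (b).

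For (c), put $T=2^k$. Since $\exp(-T)<\frac12$, Theorem 3.7 forces $k\ge\Lambda$. If $\omega\le T$, then $N\le k+2$ always. Otherwise some moral orientation begins with a clique of $T+1$ vertices. Lemma 3.6 with $m=1$ gives $\delta\ge q_k\ge4^{-T}$. By Theorem 3.5, $\Pr[N>k+5]\le4^{-T}\le\delta$. □

We do not claim that the constant five is best possible. The second round, however, cannot be removed. Every edge of $\mathcal U$ is a free clique in some moral orientation. So a single round that is certain to finish must cut every edge, and this takes $\lceil\log\omega\rceil$ experiments.

## 4 Computing the Value of the Game

The definition of $\mathrm{ex}(t)$ ranges over a whole equivalence class, which may be exponentially large. In this section we replace it by an optimization over clique trees. The excess is additive over the components of $\mathcal U$, so we may assume that $\mathcal U$ is connected.

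### 4.1 A Formula in Terms of Clique Trees

A *clique tree* is a tree on the maximal cliques of $\mathcal U$ in which the cliques containing any given vertex form a subtree. There are at most $n$ maximal cliques. Give each pair $K,K'$ of them the weight $|K\cap K'|$. The clique trees are then exactly the spanning trees of maximum weight [15].

In a rooted clique tree, the *residual* $R_K$ consists of the vertices of $K$ that are not in the clique directly above $K$. For the root, $R_K=K$. The residuals partition $V$. Residuals of directed clique trees are used in [6], and the merging step in the next proof is a variant of the clique-block orderings of [7].

**Theorem 4.1.** *The excess $\mathrm{ex}(t)$ is the maximum of $\sum_K(|R_K|-t)^+$ over all rooted clique trees. Both $\mathrm{ex}(t)$ and $\Lambda$ can be computed in polynomial time.*

*Proof.* Given a rooted clique tree, list the vertices residual by residual, with each clique before those below it. Let $u$ be an earlier neighbour of $v\in R_K$. Some clique at or below $K$ contains both vertices, and the highest clique containing $u$ is not strictly below $K$. So $u\in K$. The earlier neighbours of $v$ are therefore $K\setminus R_K$ and the earlier vertices of $R_K$. Hence the list defines a moral orientation in which each residual is a free clique. This proves one inequality.

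For the other, take an orientation and a family attaining $\mathrm{ex}(t)$. By adding singletons we may assume that the family partitions $V$. Among such optimal partitions, choose one with the fewest parts.

Let $Q$ be a part, with outside parents $P$ and last vertex $v$. We claim that the clique $K=P\cup Q$ is maximal. If not, let $y$ be the first vertex, in a topological order, that is adjacent to all of $K$. Since $\mathrm{Pa}(v)=K\setminus\{v\}$, we have $v\to y$, and so $K\subseteq\mathrm{Pa}(y)$. Any further parent of $y$ would contradict the choice of $y$. Thus $\mathrm{Pa}(y)=K$ and $p(y)=v$.

Let $Q'$ be the part containing $y$. If $y$ were not first in $Q'$, then $p(y)$ would lie in $Q'$. So $y$ is first, and $Q'$ has outside parents $K$. Then $Q\cup Q'$ is a free clique. Merging the two parts does not decrease the sum, which is a contradiction. This proves the claim.

Now list the parts $Q_1,Q_2,\dots$ in topological order of their first vertices. Let $P_i$ be the outside parents of $Q_i$, and let $K_i=P_i\cup Q_i$. Each $P_i$ is contained in the union of the earlier parts. So the $K_i$ are distinct, and $K_i$ meets the union of the earlier cliques exactly in $P_i$. Every maximal clique has the form $\mathrm{Pa}(v)\cup\{v\}$, so it is one of the $K_i$.

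Since $\mathcal U$ is connected, $(P_1)$ shows that the elimination forest has one root. Thus $P_i\ne\emptyset$ for $i>1$. If the last vertex of $P_i$ lies in $Q_j$, then $j<i$ and $P_i\subseteq K_j$. Placing $K_i$ directly below $K_j$ gives a rooted clique tree with residuals $Q_i$. This proves the formula.

To evaluate it, form the complete directed graph on the maximal cliques, and give the arc from $K$ to $K'$ the weight

$$(n^2+1)\,|K\cap K'|+(|K'\setminus K|-t)^+.$$

Over a spanning arborescence, the second terms sum to at most $n^2$. So a maximum-weight arborescence with a given root is a clique tree, and it has the largest residual sum among clique trees with that root. Edmonds' algorithm [17] finds it in polynomial time. We try every root, adding the root's own term. To find $\Lambda$, we repeat this for $t=2^k$ with $0\le k\le\lceil\log n\rceil$. □

In particular, $\mathrm{ex}(1)$ is $n$ minus the number of maximal cliques. This is the quantity that governs the single-variable lower bound of [7].

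### 4.2 An Exponential Separation

Finally, we show that the extra experiment $S_1$ can make an exponential difference.

**Theorem 4.2.** *For infinitely many $n$ there is a causal graph on $n$ vertices with the following property. The design of [4], consisting of one uniformly random experiment followed by Theorem 2.2, uses $\log\log n-O(1)$ experiments with high probability. Our design uses at most $\log\log\log n+O(1)$ in expectation.*

*Proof.* Let $w\ge3$. A *leg* has vertices $1,\dots,2w$, with an arc $i\to j$ whenever $i<j\le2i$. Form $G$ from $8^w$ legs by identifying their copies of vertex $1$. The parents of each vertex form a clique, so $\mathcal U$ is the whole skeleton.

The maximal cliques of a leg are $K_i=\{i,\dots,2i\}$ for $1\le i\le w$. Thus $\omega=w+1$ and $n=1+8^w(2w-1)$. In particular, $\log\omega=\log\log n-O(1)$.

A uniformly random experiment leaves each leg uncut with probability $2^{1-2w}$, independently of the other legs. So some leg is uncut with probability at least $1-\exp(-2^{w+1})$. A leg is a free set. By Lemma 2.3(a), all edges of an uncut leg therefore remain undirected. The clique number is still $\omega$, and the colouring round has $\lceil\log\omega\rceil$ experiments.

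Now consider any clique tree. Within a leg, for $i<w$, the only maximal cliques containing both $i+1$ and $2i$ are $K_i$ and $K_{i+1}$. So these two cliques are adjacent in the tree. The copies of $K_1$ form a subtree, because they are the cliques containing vertex $1$. These tree edges already connect all the cliques, so there are no others.

It follows that every residual other than the root has at most two vertices. By Theorem 4.1, $\mathrm{ex}(t)\le\omega$ for all $t\ge2$. Hence $\Lambda\le\log\log\omega$, and Theorem 3.5 gives $\mathbb E[N]\le\log\log\omega+5.3$. □

This graph contains $8^w$ disjoint cliques of size $\omega$. Taken alone, their disjoint union would have $\Lambda=\lceil\log\omega\rceil$. So counting large cliques does not give the value of the game. One must count the cliques that can be free at the same time.
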